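# Who is More Bayesian When Nobody Knows the Answer?

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how to compare two decision makers, such as a physician and a chatbot, who assess the same cases when neither the true diagnoses nor the likelihoods are observed. Each subject forms a continuously distributed score. Given the diagnosis, the joint distribution of the scores does not depend on the base rate. Each subject reports an unknown strictly increasing function of her score, which may change arbitrarily with the base rate. The subjects' errors may be dependent.

Suppose reports are observed at a rich set of known base rates (with two diagnoses, any infinite set), and on no rectangle of positive probability is one score a monotone function of the other. We prove that the two rankings of the cases identify the joint distribution of normalized scores and diagnoses if and only if there is no *blind range*. This is an interval of one subject's scores, compatible with at least two diagnoses, on which the other's score is pure noise.

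With two diagnoses, overlapping score distributions, and one subject known to be better than chance, the base rates need not be observed either. Only two constants are then lost, and a standard tail condition determines them. With two diagnoses, three known base rates suffice under added smoothness and monotonicity conditions if one subject's report does not react to the base rate.

## 1 Introduction

We ask whether the performance of human and artificial decision makers can be measured in classification tasks that have no answer key. Following Grether (1980), El-Gamal and Grether (1995) and Holt and Smith (2009), tests of Bayesian rationality typically use urns, because the experimenter can then compute the correct posterior. Mu, Rawat, Rust, Zhang and Zhong (2025) use these designs to compare humans with ChatGPT. They score each subject by *decision efficiency*, her probability of a correct classification relative to that of a Bayesian.

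The application that motivates their comparison is differential diagnosis. They point out that in this setting there is usually no objective standard of correctness, so studies fall back on panels of experts.

There are two classical ways to evaluate a classifier without a gold standard, and neither fits this problem. The first compares several classifiers whose errors are independent given the truth. But a physician and a chatbot who read the same chart are misled by the same symptoms. The second compares populations with different base rates, assuming that the classifier behaves identically in all of them. But a subject who knows the base rate should respond to it, and how she responds is what we want to learn.

We show that both assumptions can be dropped. We assume instead that the base rate changes the numbers a subject reports but not how she *ranks* cases, and that cases with a given diagnosis look alike across populations. The ranking property holds for Bayes Rule, base rate neglect, conservatism and probability weighting, with or without the calculational noise in Mu et al.'s model of reported beliefs.

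To preview the result, consider two pairs of subjects who classify cases as A or B, at every prior probability $\pi$ of A. The first pair agree closely. The joint distribution of their ranks is always the same Gaussian copula, with Kendall rank correlation $0.9$. The second pair agree poorly. Their rank correlation is $8\pi(1-\pi)/9$, which never exceeds $2/9$. Which pair would the reader consult? Section 3.1 shows that, under our assumptions, one of these pairs cannot know anything about the diagnosis.

Our main result, Theorem 1, allows any finite number of diagnoses. It assumes continuous scores, a rich set of known priors, and that neither subject's ranking locally copies or reverses the other's. Ranks then identify the entire joint distribution of scores and diagnoses exactly when there is no blind range. From this distribution we obtain each subject's probability of being right, and the posterior that a Bayesian would attach to each of her reports. The priors may all lie in an arbitrarily small interval, and no density or parametric form is needed.

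Theorem 2 removes knowledge of the priors when there are two diagnoses, the score distributions overlap, and one subject is known to be better than chance. The model is then identified up to two constants. The same two constants are unidentified even when subjects do not react to the base rate at all.

This paper contributes to two strands of literature. The first studies what behavior reveals about information and updating. Caplin and Martin (2015) use choices observed together with the true state. Doval, Eilat, Liu and Zhou (2025) ask when choice frequencies alone are consistent with some Bayesian explanation. We do not observe the state and do not assume that subjects are Bayesian.

The second strand concerns mixtures and classifiers without a gold standard. Dawid and Skene (1979), Hall and Zhou (2003) and Allman, Matias and Rhodes (2009) use conditional independence. Vacek (1985) studies the bias when it fails, and Mohammadi (2026) documents this bias in panels of language models. Hui and Walter (1980) combine conditional independence with error rates that are constant across populations. Henry, Kitamura and Salanié (2014) and Jochmans, Henry and Salanié (2017) are closest to us. They require the distribution of the *observed* measurement, given the state, to be the same in every population. We require this only up to unknown population-specific increasing transformations. The price is a second measurement and many more populations. Li, Brown, Huang and Bickel (2011) fit mixtures to ranks under a Gaussian model. To our knowledge, no earlier result identifies nonparametric, conditionally dependent components from ranks alone.

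Section 2 gives the decision theory background. Section 3 presents the model and the identification theorems. Section 4 treats estimation, and Section 5 concludes. The theorems are proved in the appendices.

## 2 Statistical Decision Theory Background

There are $n\ge2$ states, or diagnoses. A prior is a point of
$$\Delta=\Big\{\pi\in\mathbb R^n:\ \pi_j>0,\ \sum_j\pi_j=1\Big\}.$$
When $n=2$ we call the states A and B and also write $\pi$ for the probability of A. A case consists of a state drawn from $\pi$ and evidence drawn from a distribution that depends on that state. Two subjects assess each case.

Mu et al. (2025) model a reported posterior $\Pi_s$ by
$$\log\frac{\Pi_s}{1-\Pi_s}=\beta_0+\beta_1\mathrm{LLR}+\beta_2\mathrm{LPR}(\pi)+\nu. \tag{1}$$
Here LLR is the log-likelihood ratio, LPR is the log prior odds, and $\nu$ is normal calculational noise. Bayes Rule is the case $\beta=(0,1,1)$, $\nu=0$. The report in (1) is an increasing function of the *score* $\beta_1\mathrm{LLR}+\nu$, whose distribution given the state does not involve the prior. We keep this feature and discard the functional form.

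Let $X$ and $Y$ be the two subjects' scores, and let $H_j$ be their joint distribution in state $j$. Put $\bar H=n^{-1}\sum_jH_j$.

**Definition 1 (Win function and efficiency).** The win function $W_i(\pi)$ is the probability that subject $i$ selects the true state at prior $\pi$. A Bayesian who sees both scores wins with probability
$$W^*(\pi)=\int\max_j\ \pi_j\frac{dH_j}{d\bar H}\,d\bar H.$$
The efficiency of subject $i$ is $\omega_i(\pi)=W_i(\pi)/W^*(\pi)$.

Mu et al. use as their benchmark a Bayesian who sees the raw evidence. Evidence that neither subject perceives leaves no trace in our data, so that benchmark cannot be recovered. The comparison between the subjects is unaffected, since their efficiencies have the ratio $W_1/W_2$ under any common benchmark.

## 3 Nonparametric Model of Subject Responses

We use the same symbol for a measure and its distribution function. The following assumptions hold throughout.

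**Assumption 1 (Stable scores).** The distributions $H_j$ do not depend on the prior. Their marginals $F_j$ (for $X$) and $G_j$ (for $Y$) are continuous.

**Assumption 2 (Monotone reports).** At prior $\pi$ the reports are $\psi_\pi(X)$ and $\chi_\pi(Y)$. The functions $\psi_\pi$ and $\chi_\pi$ are strictly increasing and otherwise unknown. Their dependence on $\pi$ is unrestricted.

A similar use of unknown monotone transformations appears in Athey and Imbens (2006). Here the composition of the population changes at the same time as the transformations.

We call $H=(H_1,\dots,H_n)$ a *structure*. Scores have no natural units, so we replace each by its percentile under $\bar H$. This preserves both assumptions. The structure is then *normalized*: scores lie in $[0,1]$ and
$$\sum_jF_j(x)=nx,\qquad \sum_jG_j(y)=ny. \tag{2}$$
Write $F=(F_1,\dots,F_n)$ and $G=(G_1,\dots,G_n)$. When $n=2$, the curve $x\mapsto F(x)$ is subject 1's receiver operating characteristic (ROC) curve, up to reflection.

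Let $H_\pi=\sum_j\pi_jH_j$, with marginals $F_\pi=\pi\cdot F$ and $G_\pi=\pi\cdot G$. For $\pi\in\Delta$ these marginals are increasing bi-Lipschitz bijections of $[0,1]$, by (2). The percentile ranks of the two reports are
$$U=F_\pi(X),\qquad V=G_\pi(Y).$$
Their joint distribution is the copula $C_\pi$.

The analyst observes the joint distribution of the reports at each prior in a set $\mathcal P\subset\Delta$. Another structure $\tilde H$ can generate these data if and only if $\tilde C_\pi=C_\pi$ on $\mathcal P$. Necessity is clear. For sufficiency, take $\tilde\psi_\pi=\psi_\pi\circ F_\pi^{-1}\circ\tilde F_\pi$, and similarly for $\tilde\chi_\pi$. We therefore say that $H$ is *identified* if no other normalized structure has the same copulas on $\mathcal P$.

A single score reveals nothing, because its rank is always uniform. A single prior cannot establish any skill either, because the uninformative structure $\tilde H_j=C_\pi$ fits the data. All the information lies in how the dependence between the rankings changes with the prior.

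**Definition 2 (Rich design).** The set $\mathcal P$ is rich if no nonzero homogeneous polynomial on $\mathbb R^n$ vanishes on it.

Every set with nonempty interior in $\Delta$ is rich. When $n=2$, every infinite set is rich.

**Lemma 1.** *If two structures have the same copulas on a rich set, they have the same copulas on all of $\Delta$.*

*Proof.* The moment
$$m_{kl}(\pi)=\int u^kv^l\,dC_\pi=\int F_\pi(x)^kG_\pi(y)^l\,dH_\pi(x,y) \tag{3}$$
is a homogeneous polynomial of degree $k+l+1$ in $\pi$. Moments determine a distribution on the unit square. ∎

The same reasoning shows that the model is testable. With two states, Kendall's rank correlation $4\int H_\pi\,dH_\pi-1$ must be a polynomial of degree at most two in the prior.

### 3.1 Identification of Performance

Two features of a structure can obstruct identification.

**Definition 3 (Lockstep).** The subjects are somewhere in lockstep if there are open intervals $I,J$ such that $\bar H(I\times J)>0$ and the restriction of $\bar H$ to $I\times J$ is concentrated on the graph of a strictly monotone function.

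If $X=Y$, for example, the second subject adds nothing. Lockstep never occurs when the scores have a joint density.

**Definition 4 (Blind range).** An open interval $I$ of values of $X$ is a blind range if $F_j(I)>0$ for at least two states and there is a probability measure $\kappa$ such that
$$H_j(E\times S)=F_j(E)\,\kappa(S)$$
for all states $j$ and all Borel sets $E\subset I$ and $S$. Blind ranges of $Y$ are defined symmetrically.

Among cases in a blind range of one subject, the other subject's score is independent of the state and the first score taken together.

**Theorem 1 (Identification from ranks).** *Suppose Assumptions 1 and 2 hold, $\mathcal P$ is rich, and the subjects are nowhere in lockstep. Then $H$ is identified if and only if neither score has a blind range.*

The competing structures are restricted only by Assumptions 1 and 2. The proof is in Appendix A.

The idea is that the rank $\pi\cdot F(x)$ is a projection of the point $F(x)$ of the ROC curve. Varying the prior scans this curve from different directions, as in tomography. From the rank data we construct the projections of a generalized function supported on the curve. Two structures that fit the data yield the same generalized function, which must therefore vanish wherever their ROC curves differ. We show that this can happen only through lockstep or a blind range.

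We can now settle the example in the introduction. The data for the first pair are fitted by taking both $H_A$ and $H_B$ to be their Gaussian copula. This structure has neither lockstep nor a blind range, so it is the only explanation. The pair who agree closely know nothing.

The second pair's data came from scores that are independent given the state, each with density $2x$ in state A and $2(1-x)$ in state B. This structure is also identified. At even prior odds, either subject is right three times in four if she classifies by her median score.

The conditions of Theorem 1 hold in the noisy model (1), even if subjects misread the evidence.

**Corollary 1.** *Let $X=f(e)+\nu_1$ and $Y=g(e)+\nu_2$, where $e$ is the evidence and $f,g$ are measurable. Let $(\nu_1,\nu_2)$ be nondegenerate bivariate normal, independent of the evidence, the state and the prior. Suppose neither $f(e)$ nor $g(e)$ has the same distribution in all states. Then the normalized structure is identified from any rich design.*

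*Proof.* On the original scales, each $H_j$ has a positive real analytic density $h_j$. This excludes lockstep. A blind range of $X$ would give $h_j(x,y)=F_j'(x)\kappa'(y)$ for $x$ in an interval, and hence for all $x$. Then $Y$ would have the same distribution in all states. So would $g(e)$, because the normal characteristic function has no zeros. The argument for a blind range of $Y$ is symmetric. ∎

The analyst need not know that the noise is normal. Normality serves only to verify the conditions of the theorem.

**Corollary 2.** *Let $n=2$ and let $H$ be identified. Suppose each subject reports a probability of A and selects A when it exceeds $1/2$. Then at every $\pi\in\mathcal P$, both win functions, both efficiencies, and the Bayesian posterior given either report are identified.*

*Proof.* Let $s$ be the observed share of cases in which subject 1 selects B. Her cutoff is $x=F_\pi^{-1}(s)$, so
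$$W_1(\pi)=\pi[1-F_A(x)]+(1-\pi)F_B(x).$$
A report with rank $u$ corresponds to the score $F_\pi^{-1}(u)$. The Bayesian posterior is $\pi\,dF_A/dF_\pi$ evaluated at that score. The same applies to subject 2, and $W^*$ is determined by $H$. ∎

With $n\ge3$ diagnoses, a subject's reported odds of each diagnosis against a reference diagnosis can serve as separate reports. Suppose Assumptions 1 and 2 hold jointly for the underlying scores, and each score belongs to some identified pair. Inverting the identified marginals then converts the observed ranks into the joint distribution of all the scores at each prior. Linearity in $\pi$ gives their distribution in each state. Both scores in a pair may come from the same subject, so with three diagnoses a second subject can be unnecessary.

### 3.2 Accounting for Unobserved Priors

Outside the laboratory, physicians may know how common a disease is in their own clinic while the analyst does not. Let $n=2$, and suppose each population $s$ has an unobserved prior $\pi(s)\in(0,1)$. The reporting functions may depend arbitrarily on $s$. The analyst observes the copula of each population.

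Say that subject 1 is *better than chance* if $F_A(x)<F_B(x)$ for $0<x<1$. This holds in (1) when $\beta_1>0$, the evidence is informative and the noise is nondegenerate. We use $H_t=tH_A+(1-t)H_B$ for all real $t$.

**Theorem 2 (Unobserved priors).** *Let $n=2$ and let Assumptions 1 and 2 hold. Suppose that:*

1. *$\pi(s)$ takes infinitely many values;*
2. *$H$ has neither lockstep nor a blind range;*
3. *$F_A,F_B,G_A,G_B$ are strictly increasing, and subject 1 is better than chance.*

*Let $\tilde H$ be any normalized structure in which subject 1 is better than chance. Suppose it generates the same copulas with priors $\tau(s)\in(0,1)$. Then there are real numbers $p<q$ such that, after an increasing rescaling of each score,*
$$\tilde H_B=H_p,\qquad \tilde H_A=H_q.$$
*Moreover, $\pi(s)=p+(q-p)\tau(s)$ with at most finitely many exceptional pairs $(\pi(s),\tau(s))$.*

*If both structures also satisfy*
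$$\lim_{x\downarrow0}\frac{F_A(x)}{F_B(x)}=0,\qquad \lim_{x\uparrow1}\frac{1-F_B(x)}{1-F_A(x)}=0, \tag{4}$$
*then $p=0$, $q=1$ and $\tilde H=H$.*

The proof is in Appendix B. The two constants cannot be removed in general. If $H_p$ and $H_q$ are probability measures and all priors lie between $p$ and $q$, then they explain the data equally well. This is the ambiguity characterized by Henry, Kitamura and Salanié (2014) for measurements on a fixed scale. Condition (4) is the tail restriction of Jochmans, Henry and Salanié (2017). It says that sufficiently extreme scores are nearly conclusive.

## 4 Estimation from Finitely Many Priors

In this section the priors are known. Proofs are in Appendix C.

### 4.1 A Consistent Estimator

Let $\pi^1,\pi^2,\dots$ be a sequence forming a rich set. Suppose we observe $N$ independent cases at each of the first $L_N$ priors, where $L_N\to\infty$. Let $\hat C_k$ be the empirical copula at $\pi^k$. Choose $\hat H$ to minimize
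$$\sum_{k\le L_N}2^{-k}\,\|\hat C_k-\tilde C_{\pi^k}\|_\infty$$
over normalized structures $\tilde H$.

**Theorem 3.** *Suppose Assumptions 1 and 2 hold and $H$ has neither lockstep nor a blind range. Then $\max_j\|\hat H_j-H_j\|_\infty\to0$ in probability.*

With two states, the formula in Corollary 2 then gives consistent estimates of both win functions.

### 4.2 A Design with Three Priors

Two priors are not enough in general. To see this, let $n=2$ and suppose $H_A,H_B$ have continuous positive densities on the closed unit square. Keep $H_{\pi_1}$, and distort the first coordinate of $H_{\pi_2}$ by an increasing bijection that is $C^1$-close to the identity. Solving for the two components gives positive densities with a different ROC curve and the same two copulas.

Three priors can be enough when the second report does not react to the prior. This is the case for a chatbot queried with a fixed prompt. Let $Y$ now denote that report, and assume it is bounded. For priors $\pi_1<\pi_2<\pi_3$, define
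$$R_k(u)=\mathbb E_{\pi_k}\big[Y\,1\{U\le u\}\big],\qquad \theta=\frac{\pi_3-\pi_2}{\pi_3-\pi_1}.$$
For fixed $u\in(0,1)$, define
$$\Psi(t)=\theta R_1\big(u+(\pi_1-\pi_2)t\big)+(1-\theta)R_3\big(u+(\pi_3-\pi_2)t\big)-R_2(u)$$
wherever both arguments lie in $[0,1]$. All these functions are observable.

**Theorem 4.** *Let $n=2$, let Assumptions 1 and 2 hold, and let $Y$ be bounded and observed on a fixed scale. Suppose that, on $(0,1)$:*

1. *$F_A$ and $F_B$ have continuous positive densities;*
2. *the functions $\mu_j(x)=\mathbb E[Y\mid X=x,\text{ state }j]$ are continuous, with $\mu_A>\mu_B$;*
3. *$\mathbb E_\pi[Y\mid X=x]$ is nondecreasing in $x$ at $\pi_1$ and $\pi_3$.*

*Let $t^*$ be the largest zero of $\Psi$. Then at $x=F_{\pi_2}^{-1}(u)$,*
$$F_A(x)=u+(1-\pi_2)t^*,\qquad F_B(x)=u-\pi_2t^*.$$
*With $N$ independent cases at each prior, let $\hat\Psi$ be the sample analogue of $\Psi$. Then $\sup\{t:\hat\Psi(t)\le0\}=t^*+O_p(N^{-1/2})$.*

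The chatbot need not be calibrated or more accurate than the human, and their errors may be dependent. Condition 2 asks only that its report add information in the right direction.

## 5 Conclusion

We have shown how subjects can be compared in a task whose correct answers are never observed. The key findings, all for continuous stable scores and strictly increasing reports, are as follows.

1. With a rich set of known priors and no lockstep, two rankings identify the joint distribution of scores and states exactly when there is no blind range.
2. Identification needs no parametric model of how subjects use the prior and no independence between their errors. The gap between reported and Bayesian posteriors can therefore be measured.
3. With two states, overlapping score distributions, and one subject known to be better than chance, unobserved priors cost only two constants.

The assumptions exclude diseases that present differently in different populations, noise whose distribution changes with the prior, and coarsely rounded reports. We have not obtained a rate for the general estimator. We also do not know whether some fixed finite number of priors gives exact identification under the conditions of Theorem 1 alone.

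## Appendix A: Proof of Theorem 1

### A.1 A projection lemma

The construction below combines the device of Cramér and Wold (1936) with the reduction of a tensor field by differentiation that is familiar in tensor tomography (Sharafutdinov, 1994).

A *statistic of order $k$* is a function
$$T_\pi(x)=\sum_{|\alpha|=k}t_\alpha(x)\pi^\alpha,$$
where $\alpha$ is a multi-index and each $t_\alpha$ is continuous on $[0,1]$. Since $F_\pi$ is linear in $\pi$, there are finite signed measures $\sigma_\alpha$ with
$$T_\pi(x)\,dF_\pi(x)=\sum_{|\alpha|=k+1}\pi^\alpha\,\sigma_\alpha(dx).$$
For smooth $\varphi$ on $\mathbb R^n$, define
$$D(\varphi)=\sum_{|\alpha|=k+1}\int(\partial^\alpha\varphi)(F(x))\,\sigma_\alpha(dx).$$
This is a Schwartz distribution supported on the curve $F([0,1])$.

If $\varphi(z)=g(\pi\cdot z)$ and $|\alpha|=k+1$, then $\partial^\alpha\varphi(z)=\pi^\alpha g^{(k+1)}(\pi\cdot z)$. Thus for every $\pi\in\mathbb R^n$,
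$$D(\varphi)=\int g^{(k+1)}(F_\pi(x))\,T_\pi(x)\,dF_\pi(x). \tag{A1}$$
For $\pi\in\Delta$ this becomes
$$D(\varphi)=\int_0^1g^{(k+1)}(u)\,T_\pi(F_\pi^{-1}(u))\,du. \tag{A2}$$

Statistics $T,\tilde T$ of order $k$ for two normalized structures *match* if $T_\pi\circ F_\pi^{-1}=\tilde T_\pi\circ\tilde F_\pi^{-1}$ for every $\pi\in\Delta$.

**Lemma 2.** *Let $T$ be a statistic of order $k$ and let $I\subset(0,1)$ be an open interval. Suppose that either*

*(a) the support of $D$ is disjoint from $\{F(x):x\in I\}$; or*

*(b) $T$ matches a statistic $\tilde T$ of a normalized structure with $\tilde F(x)\ne F(x)$ for all $x\in I$.*

*Then for each $\pi\in\Delta$, the function $T_\pi(x)$ is, on $I$, a polynomial of degree at most $k$ in $F_\pi(x)$.*

*Proof.* Under (a), let $g$ be smooth with compact support in $\{F_\pi(x):x\in I\}$. Since $F_\pi$ is strictly increasing, $g(\pi\cdot z)$ vanishes near the support of $D$. So (A2) is zero. Hence the distributional derivative of $T_\pi\circ F_\pi^{-1}$ of order $k+1$ vanishes on that interval, which gives the conclusion.

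Under (b), equation (A2) shows that $D$ and $\tilde D$ agree on $(\pi\cdot z)^l$ for all $\pi\in\Delta$ and all $l$. These powers span the homogeneous polynomials of degree $l$. Indeed, a linear functional that annihilates them defines a homogeneous polynomial in $\pi$ vanishing on $\Delta$, so the functional is zero. Polynomials are dense in $C^{k+1}([0,1]^n)$, and therefore $D=\tilde D$.

The support of $D$ thus lies on both curves. By (2), $F(x)=\tilde F(x')$ implies $x=x'$. So (a) holds. ∎

The lemma applies equally with the two scores interchanged.

### A.2 Failure of identification implies a blind range

Let $\tilde H\ne H$ be normalized with the same copulas on $\mathcal P$. By Lemma 1 the copulas agree on $\Delta$. Put
$$a_\pi=\tilde F_\pi^{-1}\circ F_\pi,\qquad b_\pi=\tilde G_\pi^{-1}\circ G_\pi.$$
The map $(a_\pi,b_\pi)$ carries $H_\pi$ to $\tilde H_\pi$.

Let $\mathcal I$ be the family of component intervals of the open set $\{F\ne\tilde F\}$. Let $\mathcal J$ be the corresponding family for $\{G\ne\tilde G\}$. They are not both empty, since otherwise $H_\pi=\tilde H_\pi$ for all $\pi$.

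The increasing homeomorphism $a_\pi$ fixes every point outside $\bigcup\mathcal I$, so it maps each $I\in\mathcal I$ onto itself. The same is true of $b_\pi$ and $\mathcal J$. Every statistic below is defined using only order comparisons and sets preserved by these maps. A change of variables therefore shows that it matches the statistic given by the same formula for $\tilde H$. So Lemma 2(b) applies to it.

From now on $F(E)$ denotes the vector of masses $(F_j(E))_j$, and $|E|$ denotes Lebesgue measure.

**Step 1: Strips.** Call a Borel set $S$ of values of $Y$ *saturated* if each $J\in\mathcal J$ is either contained in $S$ or disjoint from it. Such a set is preserved by $b_\pi$.

Fix $I\in\mathcal I$ and a saturated set $S$. Apply Lemma 2 to the order one statistic $H_\pi([0,x]\times S)$. There is a slope $\gamma(\pi)$ such that, for every interval $E\subset I$,
$$H_\pi(E\times S)=\gamma(\pi)F_\pi(E),\qquad \tilde H_\pi(E\times S)=\gamma(\pi)\tilde F_\pi(E).$$
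The slope is the same in both equations because the statistics match.

The vectors $F(E)$ and $\tilde F(E)$, as $E$ varies, cannot all be proportional. Their coordinates sum to $n|E|$, so proportionality would give $F(E)=\tilde F(E)$ for every $E$. The curves agree at the left endpoint of $I$, so they would then agree throughout $I$.

Hence $\gamma=h_1/f_1=h_2/f_2$, where $h_1,h_2,f_1,f_2$ are linear forms in $\pi$ and $f_1,f_2$ are not proportional. The identity $h_1f_2=h_2f_1$ implies that $f_1$ divides $h_1$. So $\gamma$ is a constant, which we call $\kappa_I(S)$. It follows that
$$H_j(E\times S)=\kappa_I(S)F_j(E)\qquad\text{for all $j$ and all Borel $E\subset I$.} \tag{A3}$$
The symmetric argument gives, for $J\in\mathcal J$ and $I\in\mathcal I$, a constant $\lambda_J(I)$ with
$$H_j(I\times E')=\lambda_J(I)G_j(E')\qquad\text{for all $j$ and all Borel $E'\subset J$.} \tag{A4}$$

**Step 2: Rectangles.** Call $I\in\mathcal I$ and $J\in\mathcal J$ *linked* if $\bar H(I\times J)>0$. We show that for a linked pair and any $\pi\in\Delta$, the scores are independent under $H_\pi$ conditioned on $I\times J$.

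Write $I_x=I\cap[0,x]$ and $J_y=J\cap[0,y]$. In this step, expectations are conditional on $I\times J$, and
$$U=\frac{F_\pi(I_X)}{F_\pi(I)},\qquad V=\frac{G_\pi(J_Y)}{G_\pi(J)}.$$
By (A3) and (A4), both variables are uniform. Let $K$ be their joint distribution.

For integers $k,l\ge0$, consider the statistic of order $r=k+l+1$ given by
$$T_\pi(x)=\int_{I_x\times J}F_\pi(I_s)^k\,H_\pi(I_x\times J_y)^l\,dH_\pi(s,y). \tag{A5}$$
Its coefficients are continuous because the marginals have no atoms. With $u=F_\pi(I_x)/F_\pi(I)$, it is a positive multiple, not depending on $x$, of
$$M(u)=\mathbb E\big[U^kK(u,V)^l\,1\{U\le u\}\big].$$
By Lemma 2, $M$ is a polynomial of degree at most $r$. Since $K(u,v)\le u$, we also have $0\le M(u)\le u^r$. Therefore
$$M(u)=u^rM(1)=u^r\,\mathbb E[U^kV^l].$$
Comparing moments gives the following property.

- Conditional on $U\le u$, the pair $\big(U/u,\ K(u,V)/u\big)$ is distributed as $(U,V)$.

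Replacing $I_x$ and $I_s$ in (A5) by their complements in $I$ gives the reverse property in the same way.

- Conditional on $U>u$, the pair $\big(\frac{1-U}{1-u},\ \frac{V-K(u,V)}{1-u}\big)$ is distributed as $(1-U,V)$.

Invariance under truncation of this kind is studied by Durante and Jaworski (2012). Here one more statistic determines $K$.

Apply Lemma 2 in the second coordinate to the order two statistic $\int_{I\times J_y}F_\pi(I_s)\,dH_\pi$, where $s$ is the first coordinate of integration. It shows that $\mathbb E[U\,1\{V\le v\}]$ is a polynomial of degree at most two in $v$. Its values at $0$ and $1$ are $0$ and $1/2$. So for some $\rho$,
$$Q(v):=\mathbb E\big[(1-U)\,1\{V\le v\}\big]=\tfrac12\big[(1+\rho)v-\rho v^2\big].$$
Equivalently, $\mathbb E[U\mid V]=\frac12+\rho(V-\frac12)$. Thus $\rho$ is the correlation of $U$ and $V$. If $|\rho|=1$, the subjects are in lockstep, because $H_\pi$ and $\bar H$ have the same null sets. Hence $|\rho|<1$.

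In each truncation property, the second coordinate is the continuous conditional distribution function of $V$, evaluated at $V$. Writing $K$ for $K(u,v)$, the two properties therefore give
$$\int_0^uK(s,v)\,ds=\mathbb E\big[(u-U)^+\,1\{V\le v\}\big]=u^2Q(K/u) \tag{A6}$$
and
$$\mathbb E\big[(1-U)\,1\{U>u,\,V\le v\}\big]=(1-u)^2\,Q\Big(\frac{v-K}{1-u}\Big).$$
The sum of these two expectations and $(1-u)K$ is $Q(v)$. Substituting the formula for $Q$ and simplifying yields
$$(1+\rho)\,uv=K\,\big[1-\rho+2\rho(u+v-K)\big]. \tag{A7}$$

Set $v=1/2$ and let $u\downarrow0$. By (A7), $K/u$ tends to $c=(1+\rho)/2$, which lies in $(0,1)$. Dividing (A6) by $u^2$ gives $c/2=Q(c)$ in the limit, that is, $\rho c(1-c)=0$. So $\rho=0$, and (A7) becomes $K(u,v)=uv$.

**Step 3: The blind range.** For linked $I,J$ and intervals $E\subset I$, $E'\subset J$, Step 2 and (A3) give the polynomial identity
$$H_\pi(E\times E')\,G_\pi(J)=\kappa_I(J)\,F_\pi(E)\,G_\pi(E'). \tag{A8}$$
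The linear form $G_\pi(J)$ therefore divides $F_\pi(E)$ or $G_\pi(E')$. By (A3) and (A4), it is also proportional to $F_\pi(I)$.

Call $I$ *flat* if $F(E)$ is proportional to $F(I)$ for every interval $E\subset I$. By (2), this means $F(E)=|E|F(I)/|I|$. Define flatness of $J$ in the same way. The divisibility statement shows that at least one member of every linked pair is flat.

Consequently, some interval in $\mathcal I$ or $\mathcal J$ is linked only to flat intervals. Take a nonflat interval if there is one, and any interval otherwise. By symmetry, suppose it is $I\in\mathcal I$. For each $J\in\mathcal J$ we then have
$$H_j(E\times E')=F_j(E)\,\kappa_I(J)\,|E'|/|J|.$$
This follows from (A8) if $J$ is linked to $I$, and both sides are zero otherwise. The identity extends to Borel sets $E\subset I$ and $E'\subset J$.

Every Borel set disjoint from $\bigcup\mathcal J$ is saturated. Combining the last identity with (A3), we obtain $H_j(E\times S)=F_j(E)\kappa(S)$ for all Borel $S$, where
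$$\kappa(S)=\kappa_I\Big(S\setminus\bigcup\mathcal J\Big)+\sum_{J\in\mathcal J}\kappa_I(J)\frac{|S\cap J|}{|J|}.$$
This is a probability measure, since it equals $\bar H(I\times S)/|I|$.

Finally, $I$ has positive probability in at least two states. The curves $F$ and $\tilde F$ agree at both endpoints of $I$. If only one coordinate increased between these endpoints, monotonicity and (2) would force them to agree on $I$. Thus $I$ is a blind range.

### A.3 A blind range implies failure of identification

By symmetry, let $I=(x_0,x_1)$ be a blind range of $X$. Construct a curve from $F(x_0)$ to $F(x_1)$ by raising the coordinates one at a time, each at speed $n$. At least two coordinates rise, so two different orders give different curves. Choose one that differs from $F$, call it $\tilde F$, and set $\tilde F=F$ outside $I$.

Let $\tilde H_j$ equal $\tilde F_j\otimes\kappa$ on $I\times[0,1]$, and $H_j$ elsewhere. This structure is normalized and has $\tilde G=G$. For $x\notin I$ we have $\tilde H_\pi(x,y)=H_\pi(x,y)$. For $u$ between $F_\pi(x_0)$ and $F_\pi(x_1)$, both copulas at $(u,G_\pi(y))$ equal
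$$H_\pi(x_0,y)+\big(u-F_\pi(x_0)\big)\,\kappa([0,y]).$$
So $\tilde H\ne H$ has the same copulas at every prior. ∎

## Appendix B: Proof of Theorem 2

Unknown priors correspond to unknown viewing angles in tomography. The use of moment identities to recover such angles goes back at least to Basu and Bresler (2000).

**Step 1: The two sets of priors are algebraically related.** The moments (3) are now polynomials in the scalar $\pi$. At least one is nonconstant. Otherwise $C_\pi$ would be a fixed copula $C$, and Theorem 1 would give $H_A=H_B=C$, contradicting $F_A<F_B$.

Let $m$ be a nonconstant moment and $\tilde m$ its counterpart for $\tilde H$. Let $\mathcal R$ be the infinite set of pairs $(\pi(s),\tau(s))$. It lies on the complex algebraic curve $m(\pi)=\tilde m(\tau)$, so $\tilde m$ is also nonconstant.

Let $Z$ be any irreducible component of this curve that contains infinitely many points of $\mathcal R$. At least one exists. By Bézout's theorem, every polynomial that vanishes on $\mathcal R$ vanishes on $Z$.

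Steps 2 to 4 show that $Z$ is a line with positive slope. They use only that $m$ and $\tilde m$ are nonconstant and that subject 1 is better than chance in both structures. In those steps we may therefore assume $\deg m\ge\deg\tilde m$.

**Step 2: An entire function.** Take the statistic (A5) with $I=J=(0,1)$, of order $r=k+l+1$. For $\xi>0$ and complex $\pi$, define
$$\Phi(\pi)=\int e^{-i\xi F_\pi(x)}\,T_\pi(x)\,dF_\pi(x).$$
Define $\tilde\Phi(\tau)$ in the same way from $\tilde H$. Each coefficient of the power series of $\Phi$ in $\xi$ is a polynomial in $\pi$. For $\pi\in(0,1)$, its value depends only on $C_\pi$. The coefficients of $\Phi$ and $\tilde\Phi$ thus agree on $\mathcal R$, and so
$$\Phi(\pi)=\tilde\Phi(\tau)\quad\text{on }Z. \tag{B1}$$

We have $F_\pi=F_B-\pi(F_B-F_A)$ and $0\le F_B-F_A\le1$. Hence $\Phi$ is entire, and for some constant $c_0$,
$$|\Phi(\pi)|\le c_0(1+|\pi|)^{r+1}\exp\big(\xi\max\{0,-\operatorname{Im}\pi\}\big). \tag{B2}$$
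The same bound holds for $\tilde\Phi$. Both functions therefore grow at most polynomially in the closed upper half-plane.

**Step 3: The functions $\Phi$ cannot all be polynomials.** Suppose $\Phi$ is a polynomial in $\pi$ for every $k,l$ and every $\xi>0$. By (B2), its degree is at most $r+1$. For real $\pi$, let
$$\varphi(z)=\exp\big(-i\xi[\pi z_A+(1-\pi)z_B]\big).$$
Equation (A1) gives $D(\varphi)=(-i\xi)^{r+1}\Phi(\pi)$.

Differentiate $r+2$ times in $\pi$. It follows that the Fourier transform of the compactly supported distribution $(z_B-z_A)^{r+2}D$ vanishes at every point $(\xi\pi,\xi(1-\pi))$. These points fill an open half-plane. The transform is analytic, so the distribution is zero.

Thus $D$ is supported on the diagonal $z_A=z_B$, which the curve $F$ meets only at its endpoints. By Lemma 2(a), for $\pi\in(0,1)$ the function $T_\pi(x)$ is a polynomial of degree at most $r$ in $F_\pi(x)$. As in Appendix A, it lies between $0$ and $F_\pi(x)^r$. So
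$$T_\pi(x)=m_{kl}(\pi)\,F_\pi(x)^r.$$
Fix $x\in(0,1)$ and regard both sides as polynomials in $\pi$. The left side has degree at most $r$, and $F_\pi(x)$ has degree exactly one. Hence every $m_{kl}$ is constant, a contradiction.

**Step 4: The component $Z$ is a line.** Put $\gamma=\deg m/\deg\tilde m\ge1$. For large $|\pi|$ in the lower half-plane, the solutions of $\tilde m(\tau)=m(\pi)$ form $\deg\tilde m$ distinct holomorphic branches
$$\tau=c\,\pi^\gamma(1+o(1)).$$
Here $c$ runs through the $(\deg\tilde m)$th roots of the ratio of the leading coefficients. At most one of these roots is a positive real number.

The polynomial $\tilde m(\tau)-m(\pi)$ has constant leading coefficient in $\tau$, so the same is true of the factor defining $Z$. The degree of that factor in $\tau$ is positive and equals the number of branches in $Z$.

Suppose that $\gamma>1$, or that $\gamma=1$ and $Z$ contains a branch with $c\notin(0,\infty)$. Then there is a ray from the origin in the open lower half-plane along which a branch of $Z$ eventually has $\operatorname{Im}\tau>0$. By (B1) and the bound on $\tilde\Phi$, the function $\Phi$ grows at most polynomially along this ray.

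The ray divides the lower half-plane into two sectors, each with opening less than $180^\circ$. By the Phragmén–Lindelöf principle, a holomorphic function of exponential type in such a sector is bounded if it is continuous up to the boundary and bounded there. Apply this to $\Phi(\pi)/(\pi-i)^L$ for a large integer $L$. Together with (B2), it shows that $\Phi$ grows at most polynomially in the whole plane. By Liouville's theorem $\Phi$ is a polynomial. This holds for all $k,l,\xi$, contradicting Step 3.

So $\gamma=1$ and $Z$ contains only the branch with $c>0$. Its defining polynomial has degree one in $\tau$, and $Z$ is therefore a line $\tau=c\pi+d$. The intercept is real because $Z$ contains real points. Only one component can contain this branch, so all but finitely many points of $\mathcal R$ lie on this line. Write its equation as $\pi=p+(q-p)\tau$, with $p<q$.

**Step 5: Reduction to Theorem 1.** Let $[\pi_-,\pi_+]=[0,1]\cap[p,q]$, and let $\tau_-,\tau_+$ be the corresponding points on the line. The interior of this interval contains the first coordinates of infinitely many points of $\mathcal R\cap Z$. The two structures
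$$(H_{\pi_+},H_{\pi_-})\qquad\text{and}\qquad(\tilde H_{\tau_+},\tilde H_{\tau_-})$$
thus have the same copulas at infinitely many common priors.

The first structure is nowhere in lockstep, because its average has the same null sets as $\bar H$. It also has no blind range. The identity in Definition 4 would extend by linearity to $H_A$ and $H_B$, and by condition 3 every interval has positive probability in both states.

By Theorem 1, the two structures coincide after normalization. So an increasing rescaling of each score carries $H_{\pi_\pm}$ to $\tilde H_{\tau_\pm}$. By linearity, it carries $H_p$ to $\tilde H_B$ and $H_q$ to $\tilde H_A$.

Now assume (4) for both structures. As $x\downarrow0$, the ratio $F_q/F_B$ tends to $1-q$. Since $F_q\ge0$, we have $p<q\le1$. Then $F_q/F_p$ tends to $(1-q)/(1-p)$, and (4) for $\tilde H$ forces $q=1$. As $x\uparrow1$, the ratio $(1-F_p)/(1-F_A)$ tends to $p$, and (4) for $\tilde H$ forces $p=0$. Both structures are normalized, so the rescalings are the identity. ∎

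## Appendix C: Proofs of Theorems 3 and 4

**Proof of Theorem 3.** By (2), the distribution functions of a normalized structure are $n$-Lipschitz in each argument. The set of normalized structures is closed under uniform limits, so it is compact by the Arzelà–Ascoli theorem.

For fixed $\pi\in\Delta$, the inverse marginals have Lipschitz constant at most $1/(n\min_j\pi_j)$. Hence the copula depends continuously on the structure. It follows that
$$d(\tilde H)=\sum_{k\ge1}2^{-k}\|\tilde C_{\pi^k}-C_{\pi^k}\|_\infty$$
is continuous. By Theorem 1 it vanishes only at $H$. By compactness it is bounded away from zero outside each neighborhood of $H$.

Uniformly in $\tilde H$, the sample criterion differs from $d(\tilde H)$ by at most
$$\varepsilon_N=2^{-L_N}+\sum_{k\le L_N}2^{-k}\|\hat C_k-C_{\pi^k}\|_\infty.$$
Each empirical copula is uniformly consistent by the Glivenko–Cantelli theorem, and each norm is at most one. So $\varepsilon_N\to0$ in probability. Since $d(\hat H)\le2\varepsilon_N$, the result follows. ∎

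**Proof of Theorem 4.** Put $t_0=F_A(x)-F_B(x)$. Then
$$F_{\pi_k}(x)=u+(\pi_k-\pi_2)t_0,$$
so $t_0$ is in the interior of the domain of $\Psi$. The quantity $R_k(F_{\pi_k}(x))=\mathbb E_{\pi_k}[Y\,1\{X\le x\}]$ is affine in $\pi_k$. Since $\pi_2=\theta\pi_1+(1-\theta)\pi_3$, we obtain $\Psi(t_0)=0$.

Let $\mu_\pi(x)=\mathbb E_\pi[Y\mid X=x]$. The derivative of $R_k$ at $F_{\pi_k}(x)$ is $\mu_{\pi_k}(x)$. By condition 3, the functions $R_1$ and $R_3$ are convex, and so is $\Psi$. Also,
$$\Psi'(t_0)=\theta(1-\theta)(\pi_3-\pi_1)\big[\mu_{\pi_3}(x)-\mu_{\pi_1}(x)\big]>0.$$
The inequality holds because $\mu_\pi(x)$ averages $\mu_A(x)>\mu_B(x)$ with a posterior weight on A that strictly increases in $\pi$. By convexity, $t_0$ is the largest zero of $\Psi$. This gives the formulas for $F_A(x)$ and $F_B(x)$.

Let $\hat R_k(u)$ be $1/N$ times the sum of $Y$ over the $\lfloor Nu\rfloor$ cases ranked lowest by subject 1 at prior $\pi_k$. The empirical process indexed by the bounded functions $Y1\{U\le u\}$ and the uniform empirical quantiles both have uniform error $O_p(N^{-1/2})$. Since $R_k$ is Lipschitz,
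$$\varepsilon=\|\hat\Psi-\Psi\|_\infty=O_p(N^{-1/2}).$$

By convexity, $\hat\Psi(t)>0$ whenever $t>t_0+\varepsilon/\Psi'(t_0)$. By differentiability, $\hat\Psi(t)\le0$ at $t=t_0-2\varepsilon/\Psi'(t_0)$ when $\varepsilon$ is small. So, with probability tending to one, the estimator lies within $2\varepsilon/\Psi'(t_0)$ of $t_0$. ∎
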